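# The Optimal Learning Rate of Kernel Classification Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov sampling builds a small training set for support vector machine classification (SVMC) by accepting or rejecting examples according to their loss under a preliminary model. Experiments favor it over random sampling, but its known learning rates do not improve on those for independent samples. In this paper, we determine, up to logarithmic factors, the best rate of any such sampler that examines $N$ examples and accepts $m$ of them. We assume only the standard capacity, approximation, and noise conditions of SVM theory. Without a noise condition, no sampler improves the rate of random sampling. Under any Tsybakov condition with positive exponent, a new sampler strictly improves the exponent, and the rate can be much faster than $1/m$. This sampler attains the optimal rate of the whole dataset after accepting about $N^c$ examples, with an explicit and optimal $c<1$.**

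***Index Terms*—Learning rate, Markov sampling, minimax lower bound, support vector machine classification (SVMC), Tsybakov noise.**

## I. Introduction

Learning rates of support vector machine classification (SVMC) have been studied in detail for independent and identically distributed (i.i.d.) samples [2], [3], and consistency is known for many dependent processes [4]. For a large dataset, one usually trains on a small part of the data, and the dependence in that part is a matter of design. Xu *et al.* [1] asked how this part should be chosen. Their Markov sampling algorithm accepts a candidate with a probability determined by its loss under a preliminary model, and Zou *et al.* [5] iterated the construction. Both papers report smaller errors than random sampling. However, their theory treats dependence as a cost and at best recovers an i.i.d. rate. Whether Markov sampling learns faster, and by how much, has remained open.

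Several related questions have been studied. Fithian and Hastie [6], Wang *et al.* [7], and Vayness and Sangnier [8] used preliminary models to reduce the asymptotic variance of subsampled estimators. Alishahi *et al.* [9] found optimal sample sizes for approximating a regularized objective. Hanneke *et al.* [10] studied selectors that can read the entire dataset. In active learning, where selection cannot depend on the label, Castro and Nowak [11] obtained minimax rates for smooth boundaries and regular input distributions. Hanneke and Yang [12] did so for VC classes, in terms of the star number. Dekel *et al.* [13] analyzed selective sampling when the regression function belongs to the model. Closest to our setting, Balcan and Hanneke [14] studied queries for an example with a prescribed label, for classes of finite combinatorial dimension. These results do not determine the rate under the assumptions of SVM theory, where the input distribution is arbitrary, the regression function need not be regular, and the Bayes rule is only approximated by the kernel.

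In this paper, we determine that rate up to logarithmic factors. The lower bound applies to every sampler that learns from the examples it accepts. The upper bound is attained by a new sampler whose output is a locally weighted vote of logarithmically many SVM classifiers.

Section II gives the definitions. Section III states and proves the main results. Section IV discusses their meaning, and Section V concludes.

## II. Preliminaries

### A. SVMC Algorithm

Let $\mathcal X$ be a compact metric space and let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$, with marginal $\rho_X$. Integrals with no indicated measure are taken against $\rho_X$. The regression function is $f_\rho(x)=\mathrm E[y|x]$ and the Bayes rule is $f_c=\operatorname{sgn}f_\rho$. Write $t_\pm=\max\{\pm t,0\}$. The misclassification error $\mathcal R(g)$ of a classifier $g$ satisfies $\mathcal R(g)-\mathcal R(f_c)=\int(gf_\rho)_-$.

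Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$, $\kappa=\sup_x\sqrt{K(x,x)}$, and $\mathcal B_R=\{f:\|f\|_K\le R\}$. The hinge loss is $\ell(f,z)=(1-yf(x))_+$, and $\mathcal E(f)=\mathrm E\,\ell(f,z)$. We use SVMC in its constrained form

$$f_S\in\arg\min_{f\in\mathcal B_R}\sum_{z\in S}\ell(f,z).\tag{1}$$

Let $\pi f$ denote $f$ clipped to $[-1,1]$. Since $\ell(f,z)=1-y\pi f(x)+(-1-yf(x))_+$, at every $x$ we have

$$\mathrm E[\ell(f,z)-\ell(f_c,z)\,|\,x]=|f_\rho|(1-f_c\pi f)+\mathrm E[(-1-yf)_+\,|\,x].\tag{2}$$

### B. Markov Samplers

*Definition 1:* An $(N,m)$ *Markov sampler* examines i.i.d. candidates $z_1,\dots,z_N\sim\rho$ in order. Its state is the list of accepted candidates and their positions, together with any internal randomness. Before step $i$, the state determines a function $p_i:\mathcal Z\to[0,1]$. The candidate $z_i$ is accepted with probability $p_i(z_i)$ and is otherwise forgotten. At most $m$ candidates are accepted. The output is a classifier $\hat g$ determined by the final state.

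The acceptance probability may thus use the label of the candidate, models trained on accepted examples, class counts, and the number of consecutive rejections. The algorithms of [1] and [5] have this form when each draw is a fresh example and the preliminary sample is counted in $m$. Random sampling accepts the first $m$ candidates.

## III. Estimating Learning Rates

Let $\mathcal N(t)$ be the covering number of $\mathcal B_1$ at radius $t$ in the uniform norm.

*Definition 2:* The kernel has *complexity exponent* $s$ if $\ln\mathcal N(t)\le C_st^{-s}$ for all $t>0$.

We assume $0<s<2$ throughout. A *Sobolev kernel* is one for which $\mathcal H_K=H^\alpha([0,1]^d)$, with $\alpha>d/2$ and an equivalent norm. It has $s=d/\alpha$ [16]. Gaussian kernels admit every $s>0$.

*Definition 3:* The distribution has *approximation exponent* $\beta\in(0,1]$ if, for all $\lambda>0$,

$$D(\lambda):=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta .$$

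*Definition 4 [15]:* The distribution has *noise exponent* $\theta\in[0,1]$ if $\rho_X(A)\le C_\theta(\int_A|f_\rho|)^\theta$ for every measurable $A$, where $C_\theta\ge1$.

The case $\theta=0$ imposes no condition, and $\theta=1$ is Massart's condition. Let $\mathcal P(\beta,\theta)$ be the class of distributions satisfying Definitions 3 and 4 with given constants. Let $\mathcal P_1(\beta,\theta)$ be the subclass for which Definition 3 holds with the minimum restricted to $\|f\|_\infty\le1$.

### A. Main Results

The first result concerns Algorithm 1, which is stated in Section III-C.

*Theorem 1:* Let $\rho$ have noise exponent $\theta$. Let $R\ge1$ and $0<\varepsilon\le1/2$, and suppose that some $f^*\in\mathcal B_R$ satisfies $\mathcal E(f^*)-\mathcal E(f_c)\le\varepsilon$. Put $L=\lceil C_1\ln(2R/\varepsilon)\rceil$, where $C_1$ is a large constant depending only on $\kappa,s,C_s,C_\theta$, and put

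$$M=\max_{1\le r\le1/\varepsilon}\ \min\{R^sr^{s/2},\,R^{2s/(2-s)}\}\,(r\varepsilon)^{2\theta-2}.\tag{3}$$

Then Algorithm 1 examines at most $L^{17}R^s\varepsilon^{\theta-2}$ candidates, accepts at most $L^{17}M$ of them, and satisfies

$$\mathrm E\,\mathcal R(\hat g)-\mathcal R(f_c)\le L^3\varepsilon .$$

If $\|f^*\|_\infty\le1$, the same bounds hold for an efficient version of the algorithm. It uses kernel evaluations, calls to (1), and matrix operations whose number and size are polynomial in $R/\varepsilon$.

To state the rates, define $b=s(1-\beta)/(2\beta)$, $\Gamma_0=b+2-\theta$, and

$$\Gamma=\begin{cases}b+2-2\theta,& s\le4(1-\theta),\\[2pt] b+s/2,& s>4(1-\theta),\ b\ge1-s/2,\\[2pt] 2-2\theta+\dfrac{2b(2\theta-1)}{2-s},& s>4(1-\theta),\ b<1-s/2.\end{cases}\tag{4}$$

We exclude the case $\beta=\theta=1$. There $\Gamma=0$, and Theorem 1 requires only a power of $\ln(1/\varepsilon)$ accepted examples.

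*Theorem 2:* There are constants $C,c$ such that, for all $N,m\ge2$, an $(N,m)$ Markov sampler satisfies

$$\sup_{\rho\in\mathcal P(\beta,\theta)}\{\mathrm E\,\mathcal R(\hat g)-\mathcal R(f_c)\}\le C(\ln m)^c\left(m^{-1/\Gamma}+N^{-1/\Gamma_0}\right).$$

On $\mathcal P_1(\beta,\theta)$, the efficient version attains this bound.

*Theorem 3:* Let $K$ be a Sobolev kernel with $s=d/\alpha$. Let $C_\theta\ge3$, and let $C_\beta$ exceed a constant depending on $K$. There is $c'>0$ such that every $(N,m)$ Markov sampler satisfies

$$\sup_{\rho\in\mathcal P_1(\beta,\theta)}\{\mathrm E\,\mathcal R(\hat g)-\mathcal R(f_c)\}\ge c'\left(m^{-1/\Gamma}+N^{-1/\Gamma_0}\right).$$

This remains true if the sampler knows $\rho_X$ and retains the inputs of rejected candidates.

We have $\Gamma=\Gamma_0$ when $\theta=0$. When $\theta>0$, we have $\Gamma\le b+\max\{2-2\theta,s/2\}<\Gamma_0$. This gives the following answer to the question of [1].

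*Corollary 1:* In the setting of Theorem 3, the following hold up to logarithmic factors.

1) The minimax rate is $m^{-1/\Gamma_0}$ for random sampling, and $m^{-1/\Gamma}$ for Markov sampling from a sufficiently large dataset.
2) Markov sampling improves the exponent if and only if $\theta>0$.
3) Accepting $N^{\Gamma/\Gamma_0}$ examples is necessary and sufficient to attain the minimax rate of all $N$ examples.

*Remark 1:* We compare these results with earlier ones.

1) Random sampling cannot beat $m^{-1}$, because $\Gamma_0\ge1$. Markov sampling can. For example, take $K(x,x')=e^{-|x-x'|}$ on $[0,1]$, $\beta=2/3$, and $\theta=1$. Here $s=1$, the rate improves from $m^{-4/5}$ to $m^{-2}$, and about $N^{2/5}$ accepted examples suffice. Clipping does not increase the norm of this space, so $\mathcal P_1=\mathcal P$ and the efficient version applies.

2) The hypotheses of [1] correspond to $\theta=0$. In that case, inequality (7) below shows that SVMC with random sampling is already minimax optimal among all Markov samplers.

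3) The exponent stated in [1, Th. 2] exceeds $1/(b+2)$ when $\beta(3-2s)>1$. By the proof of Theorem 3, it cannot hold uniformly over $\mathcal P(\beta,0)$, even for i.i.d. samples. The argument in [1] applies an inequality for nonnegative functions to differences of losses. We do not use that theorem.

### B. Main Tools

Fix $R,\varepsilon,f^*,L$ as in Theorem 1. Until the end of its proof, $C$ denotes constants depending only on $\kappa,s,C_s,C_\theta$. We choose $C_1$ last, so that $L$ exceeds any needed constant and $e^L$ exceeds each fixed polynomial in $L$ and $R/\varepsilon$ that appears. Every procedure uses fresh candidates, and its guarantees are conditional on the past.

The first lemma is a standard form of Freedman's inequality [17].

*Lemma 1:* Let $X_1,\dots,X_n$ be adapted with $|X_i|\le2$, and let $0<\eta\le1/2$. With probability at least $1-e^{-L}$,

$$\sum_i(X_i-\mathrm E_{i-1}X_i)\le\eta\sum_i\mathrm E_{i-1}X_i^2+L/\eta .$$

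In particular, if $0\le X_i\le1$, then each of the bounds $\sum X_i\le2\sum\mathrm E_{i-1}X_i+2L$ and $\sum\mathrm E_{i-1}X_i\le2\sum X_i+4L$ holds with that probability.

*Proof:* Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $\exp\sum(\eta X_i-\eta\mathrm E_{i-1}X_i-\eta^2\mathrm E_{i-1}X_i^2)$ is a supermartingale. Apply Markov's inequality. For the last claim, use $\pm X_i$ and $\eta=1/2$. ■

A *region* is a measurable function $W:\mathcal X\to[0,1]$. Put $\mu(W)=\int W|f_\rho|$. Integrating Definition 4 over level sets and using Jensen's inequality gives $\int W\le C_\theta\mu(W)^\theta$.

For a classifier $g$, let $e=(1-gf_\rho)/2$ be its conditional error probability, and let $v=1-g\pi f^*\in[0,2]$. The error mass, advantage, and excess error of $g$ on $W$ are

$$\nu(W)=\int We,\qquad \operatorname{adv}(W)=\int Wgf_\rho,\qquad \operatorname{ex}(W)=\int W(gf_\rho)_- .$$

By (2),

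$$\int v(gf_\rho)_+\le\varepsilon,\qquad\int(2-v)(gf_\rho)_-\le\varepsilon,\qquad\int e\,(gf^*-1)_+\le\varepsilon.\tag{5}$$

For $0<h\le1/4$, define the potential

$$\Xi(W)=\int Wv^2\,[(gf_\rho)_-+he]\le8 .$$

Since $1\le v^2+(2-v)$ and $\min\{(f^*-g)^2,1\}\le v^2+(gf^*-1)_+$, inequality (5) gives

$$\operatorname{ex}(W)\le\Xi(W)+\varepsilon,\qquad\int We\min\{(f^*-g)^2,1\}\le\Xi(W)/h+\varepsilon.\tag{6}$$

We now introduce three sampling procedures.

**Pilot.** The inputs are a region $U$ and a number $B\in[128\varepsilon,1]$. Put $\Phi=C_\theta B^\theta$ and $n_1=\lceil L^2R^s\Phi/B^2\rceil$. Examine $L+1$ batches of $n_1$ candidates, accepting with probability $U(x)$. Train (1) on each of the first $L$ batches and take signs. Return the classifier $g$ with the fewest errors on the last batch.

*Lemma 2:* If $\mu(U)\le B$, then $\operatorname{adv}(U)\ge\mu(U)-B/4$ with probability at least $1-3Le^{-L}$.

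*Proof:* A batch has at most $n_1\Phi$ acceptances in expectation. The losses $\ell(\pi f,\cdot)$, $f\in\mathcal B_R$, lie in $[0,2]$ and have entropy at most $C_s(R/t)^s$ at scale $t$. By symmetrization and Dudley's entropy integral, the expected uniform deviation of their sums over the accepted examples is at most $CR^{s/2}\sqrt{n_1\Phi}$. The empirical loss of $\pi f_S$ is at most that of $f^*$. Integrating (2) against $U$ therefore gives, for the classifier $\operatorname{sgn}f_S$,

$$\mathrm E\operatorname{ex}(U)\le\mathrm E\int U|f_\rho|(1-f_c\pi f_S)\le\varepsilon+C\sqrt{R^s\Phi/n_1}.\tag{7}$$

This is at most $B/64$. Hence, except with probability $4^{-L}$, one of the $L$ classifiers has $\operatorname{ex}(U)\le B/16$. Its advantage is $\mu(U)-2\operatorname{ex}(U)\ge\mu(U)-B/8$.

On the last batch, apply Lemma 1 to $\pm yg(x)\mathbf 1\{\text{accepted}\}$ with $\eta=B/(32\Phi)$. Except with probability $2Le^{-L}$, all $L$ advantages are estimated within $B/32+32B/L\le B/16$. The claim follows. ■

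The second procedure accepts only errors of $g$ whose inputs are poorly represented so far. Its leverage test is familiar from selective sampling [13], [18].

**Split.** The inputs are $W$, $g$, $j>0$, and an integer $n_0$. Put $\tau=j/R^2$. If $x'_1,\dots,x'_l$ are the inputs accepted so far in this call, let

$$T=\tau I+\sum_{i\le l}K_{x'_i}\otimes K_{x'_i},\qquad\Lambda(x)=\langle K_x,T^{-1}K_x\rangle_K .$$

Examine $n_0$ candidates, accepting with probability $W(x)\mathbf 1\{y\ne g(x),\ \Lambda(x)>1\}$. Return the final list and the set $\Omega=\{\Lambda\le1\}$. For the analysis, put $Y=\sum_{i\le l}\min\{(f^*-g)^2(x'_i),1\}$.

*Lemma 3:* Split has the following properties.

1) Always $l\le k:=C_0\tau^{-s/(2-s)}$, where $C_0\ge1$ depends only on $s$ and $C_s$.
2) $\mathrm EY\le n_0(\Xi(W)/h+\varepsilon)$. With probability at least $1-2e^{-L}$,
$$\nu(W\mathbf 1_{\Omega^c})\le4(k+L)/n_0,\qquad Y\le2n_0(\Xi(W)/h+\varepsilon)+2L .$$
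3) The list determines functions $F_{\mathbf d}$, $\mathbf d\in\mathbb Z^l$, and a map $u$ from $\Omega$ to the unit ball of a Hilbert space, such that
$$f^*=F_{\mathbf d^*}+\langle w^*,u\rangle\quad\text{on }\Omega.\tag{8}$$
Here $\|w^*\|^2\le Y+j$, and $\mathbf d^*$ has at most $4Y$ nonzero entries, each of absolute value at most $\kappa R+2$. If $\|f^*\|_\infty\le1$, we may instead take $\mathbf d^*=0$ and $\|w^*\|^2\le4Y+j$.

*Proof:* 1) Let $G$ be the Gram matrix of the list, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G/l$. In the normalized Euclidean norm, evaluation on the list maps $\mathcal B_1$ onto an ellipsoid containing an $i$-dimensional ball of radius $\sqrt{\lambda_i}$. Comparing volumes gives $2^i\le\mathcal N(\sqrt{\lambda_i}/2)$ when $\lambda_i>0$, so $\lambda_i\le Ci^{-2/s}$. Each acceptance multiplies $\det(I+G/\tau)$ by $1+\Lambda>2$. Since $s<2$,

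$$l\ln2\le\int_0^\infty\ln\left(1+\frac{Cl}{\tau}t^{-2/s}\right)dt\le C(l/\tau)^{s/2},$$

which gives the claim.

2) By (6), each increment of $Y$ has conditional mean at most $\Xi(W)/h+\varepsilon$. The function $\Lambda$ only decreases, so every conditional acceptance probability is at least the final value of $\nu(W\mathbf 1_{\Omega^c})$. Both bounds follow from Lemma 1.

3) Let $c_i(x)=\langle K_{x'_i},T^{-1}K_x\rangle_K$ and $u(x)=(c(x),\sqrt\tau\,T^{-1}K_x)\in\mathbb R^l\oplus\mathcal H_K$. Then $\|u(x)\|^2=\Lambda(x)$ and

$$K_x=\sum_ic_i(x)K_{x'_i}+\tau T^{-1}K_x .$$

Define $F_{\mathbf d}=\sum_ic_i\,(g(x'_i)+d_i)$. Let $d_i^*$ be an integer nearest to $(f^*-g)(x'_i)$. Let $w^*$ consist of the rounding residuals and $\sqrt\tau f^*$. Taking the inner product of the last display with $f^*$ gives (8). Each squared residual is at most the corresponding term of $Y$, and that term is at least $1/4$ when $d_i^*\ne0$. If $\|f^*\|_\infty\le1$, omit the rounding and use $|f^*-g|\le2$. ■

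Thus, on $\Omega$, the complexity of $f^*$ is about $Y+j$, which decreases with the potential. The next lemma uses this to locate the inputs where $f^*$ disagrees with $g$. Its proof combines Prod updates [19], a default expert of fixed weight [20], sleeping experts [21], and experts indexed by mistake times [22]. The efficient version uses matrix exponential weights [23].

*Lemma 4:* Fix an output of Split with $Y\le\bar Y$. Let $l,n\le L^{11}(R/\varepsilon)^2$ and $0<\eta\le1/16$. For every sequence $(x_i,\xi_i)\in\Omega\times[-1,2]$, $i\le n$, there are functions $a_i,q_i:\Omega\to[0,1]$ such that

$$(v^2-\varepsilon)/8\le q_i\le2v,\qquad\sum_ia_i(x_i)\xi_i\ge-1/\eta,\tag{9}$$

$$\sum_i(1-a_i(x_i))\,q_i(x_i)\,(\xi_i-\eta\xi_i^2)\le CL^2(\bar Y+j+1)/\eta.\tag{10}$$

The function $a_i$ is computed from the output of Split, the parameters, and the earlier pairs with $\xi\ne0$ together with their positions. The function $q_i$ depends only on these data and $f^*$.

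*Proof:* We give the proof in three steps.

*Step 1: Construct $a_i$.* An expert is a triple $(t,\mathbf d,\sigma)$ with

$$t\in\{1,\tfrac12,\dots,2^{-\lceil\log_2(1/\varepsilon)\rceil}\},\qquad \mathbf d\in\mathbb Z^l,\ \|\mathbf d\|_\infty\le\kappa R+2,\qquad\sigma\in\{-1,0,1\}^n .$$

It starts with $w_0=0$. It sets $w_i=w_{i-1}+(t/4)\sigma_iu(x_i)$ if $\xi_i\neq0$, and $w_i=w_{i-1}$ otherwise. At step $i$, it flags the set

$$S_i=\{x\in\Omega:1-g(x)[F_{\mathbf d}(x)+\langle w_{i-1},u(x)\rangle]\ge3t/4\}.$$

Its initial weight is $\exp\{-L(1+|\mathbf d|_0+|\sigma|_0)\}$, where $|\cdot|_0$ counts nonzero entries. The total initial weight satisfies

$$Z_0\le Le^{-L}(1+(2\kappa R+4)e^{-L})^l(1+2e^{-L})^n\le1 .$$

Let $P_i(x)$ be the total current weight of the experts that flag $x$, and set $a_i=P_i/(1+P_i)$. Multiply the weight of every expert that flags $x_i$ by $1+\eta(1-a_i(x_i))\xi_i$. Since $P_i(1-a_i)=a_i$, the total weight satisfies

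$$Z_i=Z_{i-1}+\eta a_i(x_i)\xi_i.\tag{11}$$

Now $Z_n\ge0$ gives the second part of (9). Also $Z_n\le1+n\le e^L$.

*Step 2: Construct $q_i$.* For each $t$, consider the expert with $\mathbf d=\mathbf d^*$ and the following signs. If $\xi_i\ne0$ and $|\langle w^*-w_{i-1},u(x_i)\rangle|>t/4$, let $\sigma_i$ be the sign of this inner product. Otherwise, let $\sigma_i=0$. As in the perceptron argument, each nonzero sign reduces $\|w^*-w_i\|^2$ by at least $t^2/16$. Hence $|\sigma|_0\le16(Y+j)/t^2$.

For this expert, put

$$S'_{i,t}=(S_i\cup\{v\ge t\})\cap\{v\ge t/2\}.$$

This set is determined before step $i$. By (8), it agrees with $S_i$ at $x_i$ whenever $\xi_i\ne0$ and $\sigma_i=0$. The final weight of the expert is at most $e^L$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore

$$\sum_i(1-a_i(x_i))\mathbf 1_{S'_{i,t}}(x_i)(\xi_i-\eta\xi_i^2)\le\frac L\eta(2+4Y+|\sigma|_0)+2|\sigma|_0\le\frac{CL(\bar Y+j+1)}{\eta t^2}.$$

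Set $q_i=\frac12\sum_tt^2\mathbf 1_{S'_{i,t}}\le1$. Summing over the at most $L$ scales gives (10). Moreover, $q_i\le\frac12\sum_{t\le2v}t\le2v$. If $v^2>\varepsilon$, some scale lies in $[v/2,v]$, so $q_i\ge v^2/8$. This proves (9).

*Step 3: The efficient version.* Suppose $\|f^*\|_\infty\le1$, so that $v=|g-f^*|$. Use (8) with $\mathbf d^*=0$, and put

$$H=2+\sqrt{4\bar Y+j},\qquad\tilde u=\frac{((g-F_0)/H,\ u)}{\sqrt2},\qquad\tilde w=\sqrt2\,(H,-w^*).$$

Then $\|\tilde u\|\le1$, $\|\tilde w\|^2\le4H^2$, and $\langle\tilde w,\tilde u\rangle^2=v^2$. Starting from $A_0=0$, define

$$P_i=\tfrac1n\langle\tilde u,e^{A_{i-1}}\tilde u\rangle,\qquad a_i=\frac{P_i}{1+P_i},\qquad A_i=A_{i-1}+\zeta_i\,\tilde u(x_i)\otimes\tilde u(x_i),$$

where $\zeta_i=\ln(1+\eta(1-a_i(x_i))\xi_i)$.

Let $Z_i=\frac1n\operatorname{tr}e^{A_i}$, with the trace taken on the span of $\tilde u(x_1),\dots,\tilde u(x_n)$. Then $Z_0\le1$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, together with $e^{\zeta z}-1\le z(e^\zeta-1)$ for $z\in[0,1]$, gives (11) with "$\le$" in place of equality. The second part of (9) follows as before. Also, every eigenvalue of $A_n$ is at most $\ln(n(1+n))\le L$. Hence

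$$\sum_i\zeta_iv^2(x_i)=\langle\tilde w,A_n\tilde w\rangle\le4LH^2 .$$

The choice $q_i=v^2/4$ now satisfies (9) and (10). ■

**Trim.** The inputs are an output of Split, a region $W$ vanishing outside $\Omega$, and parameters $\bar Y$, $h$, $\omega\in(0,1]$, and $n$. Examine $n$ candidates. Accept with probability $W(x)$ if $y\ne g(x)$, and with probability $\omega W(x)$ otherwise. Set $\xi_i=1+4h$ for an accepted error, $\xi_i=-1$ for an accepted correct example, and $\xi_i=0$ for a rejection. Terms with $\xi_i=0$ are read as zero. Compute $a_i$ from Lemma 4 with $\eta=h/4$, and return

$$W'=W\cdot\frac1n\sum_i(1-a_i).$$

*Lemma 5:* Under the hypotheses of Lemma 4, with probability at least $1-2e^{-L}$,

$$\Xi(W')\le34\varepsilon+\frac{CL^2(\bar Y+j+1)}{hn},\tag{12}$$

$$\omega\,[\nu(W-W')+\operatorname{adv}(W-W')]\le(1+6h)\nu(W-W')+\frac{9L}{hn}.\tag{13}$$

*Proof:* Let $X_i$ be the $i$th term in (10). The factor $\xi_i-\eta\xi_i^2$ lies in $[1+3h,2]$ for an accepted error, and equals $-(1+\eta)$ for an accepted correct example. Since $\omega\le1$,

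$$\mathrm E_{i-1}(X_i-\eta X_i^2)\ge\int W(1-a_i)q_i\,[(1+2h)e-(1+h)(1-e)].$$

The bracket equals $he-(1+h)gf_\rho$, which is at least $he+(gf_\rho)_--2(gf_\rho)_+$. By (9) and (5), the integral is at least

$$\tfrac18\Xi(W(1-a_i))-\varepsilon/4-4\varepsilon .$$

Apply Lemma 1 to $-X_i$, use (10), and average over $i$. This gives (12).

Next, take $X_i=a_i(x_i)\xi_i$. Then

$$\mathrm E_{i-1}(X_i+\eta X_i^2)\le(1+5h)\nu(Wa_i)-(1-\eta)\,\omega\int Wa_i(1-e).$$

Apply Lemma 1 and (9), and average over $i$. Since $1-e=e+gf_\rho$ and $(1+5h)/(1-h/4)\le1+6h$, we obtain (13). ■

### C. Proofs of Main Results

The algorithm labels one region at a time and continues on the remainder, as in [24]. Within a stage, it processes regions of decreasing error mass, which we call levels.

---

**Algorithm 1** Markov Sampling in Stages

*Step 1:* Set $U\equiv1$ and $B=1$.

*Step 2 (new stage):* If $B<128\varepsilon$, go to Step 7. Otherwise, obtain $g$ from Pilot. Set $V=0$, $W=U$, and $\bar\nu=\Phi=C_\theta B^\theta$.

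*Step 3 (new level):* If $\bar\nu\le\varepsilon$, add $W$ to $V$, store $(V,g)$, replace $U$ by $U-V$ and $B$ by $B/2$, and go to Step 2. Otherwise, set $W_{\rm next}=0$ and

$$r=\max\Big\{1,\frac{B\bar\nu}{\Phi\varepsilon}\Big\},\qquad h=\frac{r\varepsilon}{L^2\bar\nu},\qquad\omega=\min\Big\{1,\frac{L^3\bar\nu}B\Big\},$$

$$j=\max\{\tfrac18,\ R^sr^{s/2-1}\},\qquad k=C_0(R^2/j)^{s/(2-s)},$$

$$n_0=\lceil72L(k+L)/\bar\nu\rceil,\qquad n=\lceil L^4n_0/h^2\rceil,\qquad\Delta_i=2^{3-i}+70\varepsilon+\frac{jh}{50n_0}.$$

*Step 4:* For $i=0,\dots,L-1$, do the following. Run Split on $W$ and add $W\mathbf 1_{\Omega^c}$ to $W_{\rm next}$. Replace $W$ by the output of Trim on $W\mathbf 1_\Omega$, using $\bar Y=2n_0(\Delta_i/h+\varepsilon)+2L$.

*Step 5:* Skip this step if $jh\le1000n_0\varepsilon$. Otherwise, run Split on $W$ independently $8L$ times, and let $\Omega$ be the intersection of the returned sets. Add $W\mathbf 1_{\Omega^c}$ to $W_{\rm next}$. Restrict $W$ to the points of $\Omega$ at which $gF_0\ge0$ in at least half of the runs.

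*Step 6:* Add $W$ to $V$. Replace $W$ by $W_{\rm next}$ and $\bar\nu$ by $\bar\nu/2$, and go to Step 3.

*Step 7:* Output $\hat g=\operatorname{sgn}\sum Vg$, where the sum is over the stored pairs.

If $\lfloor L^{17}M\rfloor$ examples have been accepted at any time, stop and output an arbitrary classifier.

---

*Proof of Theorem 1:* There are at most $L$ stages, each with at most $L$ levels. The parameters satisfy

$$1\le r\le B/\varepsilon,\qquad\frac B{L^2\Phi}\le h\le\frac1{L^2},\qquad h\bar\nu\le\frac B{L^2},\qquad1\le k\le C\min\{R^sr^{s/2},R^{2s/(2-s)}\}.$$

Using $h\bar\nu=r\varepsilon/L^2$ and $k\le CR^sr$, we obtain

$$n_0\le n\le\frac{CL^6k}{h^2\bar\nu}\le CL^{10}R^s\varepsilon^{\theta-2}.\tag{14}$$

In particular, the size hypotheses of Lemma 4 hold.

We show by induction that $\mu(U)\le B$ at the start of each stage and $\nu(W)\le\bar\nu$ at the start of each level. We assume that each probabilistic conclusion holds when it is invoked. The probability of a first failure is at most $CL^4e^{-L}\le\varepsilon$. The rest of the proof has four parts.

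*Part 1: Error mass.* At the first level, $\nu(W)\le\int U\le\Phi$. A level calls Split at most $9L$ times. By Lemma 3,

$$\nu(W_{\rm next})\le36L(k+L)/n_0\le\bar\nu/2 .$$

*Part 2: Excess error on $V$.* In Step 4, initially $\Xi(W)\le\Delta_0$. If $\Xi(W)\le\Delta_i$, then $Y\le\bar Y$ by Lemma 3. Since $j\ge1/8$, inequality (12) gives

$$\Xi(W')\le34\varepsilon+\frac C{L^2}\left(\Delta_i+\varepsilon+\frac{Ljh}{n_0}\right)\le\frac{\Delta_i}2+35\varepsilon+\frac{jh}{100n_0}=\Delta_{i+1}.$$

After Step 4, therefore, $\Xi(W)\le71\varepsilon+jh/(50n_0)$. If Step 5 is skipped, then (6) gives $\operatorname{ex}(W)\le92\varepsilon$.

Suppose Step 5 is performed. If $j>1/8$, then $k\ge jr$, so $jh/n_0\le h\bar\nu/r\le\varepsilon$, and the step would have been skipped. Thus $j=1/8$ and $n_0\varepsilon/h<1/8000$. Each run of Split consequently has

$$\mathrm EY\le72/8000+1/400<1/32 .$$

By the inequalities of Markov and Hoeffding, more than half of the $8L$ runs have $Y\le1/8$, except with probability $e^{-L}$. For these runs, the first form of (8) has $\mathbf d^*=0$ and $\|w^*\|\le1/2$, so $|f^*-F_0|\le1/2$ on $\Omega$.

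It follows that $v\le3/2$ at the retained points, and $v\ge1/2$ at the discarded points of $\Omega$. By (5), the retained region has $\operatorname{ex}(W)\le2\varepsilon$.

Finally, the region added in Step 3 has $\operatorname{ex}(W)\le\nu(W)\le\varepsilon$. Each stage therefore ends with

$$\operatorname{ex}(V)\le93L\varepsilon.\tag{15}$$

*Part 3: Progress of a stage.* The region $U-V$ is the sum of the parts discarded by Trim and in Step 5. We bound their advantage.

In (13), we have $9L/(hn)\le h\bar\nu/L^3$. If $\omega=1$, this gives $\operatorname{adv}(W-W')\le6h\nu(W-W')+B/L^3$. If $\omega<1$, it gives $\operatorname{adv}(W-W')\le4\bar\nu/\omega=4B/L^3$.

The discarded error masses within a level sum to at most $\bar\nu$. Hence all calls to Trim in a stage discard advantage at most

$$L\cdot\frac{6B}{L^2}+L^2\cdot\frac{4B}{L^3}=\frac{10B}L .$$

The parts discarded in Step 5 sum to a region on which $v\ge1/2$. By (5), its advantage is at most $2\varepsilon$. Thus $\operatorname{adv}(U-V)\le B/4$, and Lemma 2 gives

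$$\mu(V)\ge\operatorname{adv}(V)\ge\mu(U)-B/2 .$$

Consequently $\mu(U-V)\le B/2$, which completes the induction.

*Part 4: Sample sizes and final error.* The number of examined candidates is deterministic. By (14) and the definition of $n_1$, it is at most $CL^{13}R^s\varepsilon^{\theta-2}$.

In Trim, the acceptance probability is

$$\nu(W)+\omega[\nu(W)+\operatorname{adv}(W)]\le(L^3+2)\bar\nu .$$

By Lemma 1 and (14), one call accepts at most

$$CL^9k/h^2\le CL^{13}kB^{2\theta-2}\le CL^{13}M$$

examples. The last inequality uses $r\le B/\varepsilon$ and the term of (3) indexed by $B/\varepsilon$. There are at most $L^3$ such calls. Each call to Split accepts at most $k\le CM$ examples. By Lemma 1, each call to Pilot accepts at most $CL^3R^sB^{2\theta-2}\le CL^3M$. The total is at most $CL^{16}M$, so the algorithm does not stop early.

The stored regions $V$ and the final region $U$ sum to $1$. Wherever $\hat g\ne f_c$, we have $1\le U+2\sum V\mathbf 1\{g\ne f_c\}$. By (15),

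$$\mathcal R(\hat g)-\mathcal R(f_c)\le128\varepsilon+186L^2\varepsilon .$$

Adding the failure probability proves the error bound.

If $\|f^*\|_\infty\le1$, use the construction in Step 3 of the proof of Lemma 4. All operators are then multiples of the identity plus operators of polynomial rank, so they can be evaluated from Gram matrices. This gives the efficient version. ■

*Proof of Theorem 2:* Take $\lambda=(\varepsilon/C_\beta)^{1/\beta}$ in Definition 3. The hypothesis of Theorem 1 then holds with $R^s\asymp\varepsilon^{-b}$.

The expression maximized in (3) equals $R^s\varepsilon^{2\theta-2}r^{s/2+2\theta-2}$ for $r\le R^{2s/(2-s)}$, and is nonincreasing afterward. Its maximum is attained at $r=1$ or at $r=\min\{1/\varepsilon,R^{2s/(2-s)}\}$. Comparison with (4) gives $M\asymp\varepsilon^{-\Gamma}$. Also $R^s\varepsilon^{\theta-2}\asymp\varepsilon^{-\Gamma_0}$.

Choose $\varepsilon=C(\ln m)^{17/\Gamma}(m^{-1/\Gamma}+N^{-1/\Gamma_0})$ with $C$ large. If $\varepsilon>1/2$, there is nothing to prove. Otherwise $L=O(\ln m)$, both budgets are respected because $\Gamma\le\Gamma_0$, and Theorem 1 applies. ■

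*Proof of Theorem 3:* We use Assouad's method [25] with sparse alternatives, in the spirit of the star constructions of [12].

*Step 1: The distributions.* Let $0<\varepsilon<1$, $R=\varepsilon^{-(1-\beta)/(2\beta)}$, and $1\le r\le\min\{1/\varepsilon,R^{2s/(2-s)}\}$. In this proof, put

$$k=\lceil R^sr^{s/2}\rceil,\qquad\delta=\frac1{2r},\qquad\Phi=(r\varepsilon)^\theta,\qquad h=\tfrac12(r\varepsilon)^{1-\theta}.$$

Then $\delta k\ge1/2$. Choose points $x_0,\dots,x_k$ with separation of order $k^{-1/d}$. For $J\subset\{1,\dots,k\}$, define $\rho_J$ as follows. The point $x_0$ has mass $1-\Phi$ and label $1$. Each other point $x_i$ has mass $\Phi/k$, and its regression value is $-h$ if $i\in J$ and $h$ otherwise.

A subset of $\{x_1,\dots,x_k\}$ of mass $t$ satisfies $t\le t^\theta\Phi^{1-\theta}=(2ht)^\theta$. Allowing also for $x_0$, Definition 4 holds with constant $3$.

Let $\varphi_J$ be a sum of disjoint smooth bumps with values in $[0,1]$ and width of order $k^{-1/d}$, such that $\varphi_J(x_i)=\mathbf 1\{i\in J\}$. Scaling, and interpolation for noninteger $\alpha$, give $\|\varphi_J\|_K^2\le C|J|k^{2/s-1}$.

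Suppose $|J|\le36\delta k$. Then $1-2\varphi_J$ has zero excess hinge risk and squared norm at most $CR^2$. The constant function $1$ has excess hinge risk at most $18\varepsilon$. Using these two functions and $0$, we obtain

$$D(\lambda)\le C\min\{\lambda R^2,\varepsilon+\lambda,1\}\le C(\varepsilon^{1-\beta}R^{2\beta}+1)\lambda^\beta=2C\lambda^\beta.$$

All three functions are bounded by $1$, so $\rho_J\in\mathcal P_1(\beta,\theta)$.

*Step 2: Information per accepted example.* Let $\mathrm P_J$ be the law of the sampler's record, including the inputs of rejected candidates. Let $M_i$ be the number of acceptances at $x_i$.

Fix $i\notin J$ and condition on the past at one step. Write $p_\pm$ for the acceptance probabilities of $(x_i,\pm1)$, and put $w=\Phi/k$. Each of these two examples has probability at least $w/4$, and this probability changes by $wh$ when $i$ is added to $J$. The probability of a rejection at $x_i$ changes by $wh|p_+-p_-|$, and it is at least $(w/4)|p_+-p_-|$. The $\chi^2$ divergence of this step is therefore at most

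$$4wh^2(p_++p_-)+4wh^2|p_+-p_-|\le32h^2\Pr\{\text{acceptance at }x_i\mid\text{past}\}.$$

Since Kullback–Leibler divergence is at most $\chi^2$ divergence, the chain rule and Pinsker's inequality give

$$\|\mathrm P_J-\mathrm P_{J\cup\{i\}}\|_{TV}\le4h\sqrt{\mathrm E_JM_i}.\tag{16}$$

*Step 3: Averaging.* Include each index in $J$ independently with probability $\delta\le1/2$. Under every $\rho_J$, we have $\sum_{i\ge1}\mathrm E_JM_i\le\min\{m,\Phi N\}$. Suppose that

$$128h^2\min\{m,\Phi N\}\le k.\tag{17}$$

Conditioning on $i\notin J$ at most doubles the mean of $M_i$. By Jensen's inequality, the average of (16) over $i$ and $J\not\ni i$ is at most $1/2$. Given the other coordinates, any test of whether $i\in J$ errs with probability at least $\delta$ times one minus this distance. Hence every estimator $J'$ satisfies $\mathrm E|J'\triangle J|\ge\delta k/2$.

Let $\hat J=\{i\ge1:\hat g(x_i)=-1\}$. Take $J'=\hat J$ if $|\hat J|\le72\delta k$, and $J'=\emptyset$ otherwise. When $|J|\le36\delta k$, we have $|J'\triangle J|\le|\hat J\triangle J|$. When $|J|>36\delta k$, we have $|J'\triangle J|\le3|J|\le|J|^2/(12\delta k)$. Since $\mathrm E|J|^2\le\delta k+(\delta k)^2\le3(\delta k)^2$, the second case contributes at most $\delta k/4$ to the expectation.

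Thus some $J$ with $|J|\le36\delta k$ has $\mathrm E_J|\hat J\triangle J|\ge\delta k/4$. For this distribution,

$$\mathrm E\,\mathcal R(\hat g)-\mathcal R(f_c)\ge\frac{\Phi h}k\cdot\frac{\delta k}4=\frac\varepsilon{16}.$$

*Step 4: Choice of parameters.* Take $\varepsilon=(32m)^{-1/\Gamma}$, and choose the admissible $r$ that maximizes $R^sr^{s/2}(r\varepsilon)^{2\theta-2}$. The maximum equals $\varepsilon^{-\Gamma}$, so (17) holds. It also holds for $\varepsilon=(32N)^{-1/\Gamma_0}$ and $r=1$. The larger of the two resulting bounds proves the theorem.

When $\theta=0$ and $r=1$, every classifier has excess error at most $\varepsilon/2$. The excess error is then at least $\varepsilon/32$ with probability at least $1/16$, which is the form used in Remark 1. ■

## IV. Discussion

In this section, we discuss which features of Markov sampling produce the faster rates.

### A. Role of the Label

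The acceptance rule of [1] uses the label of the candidate, whereas active learning uses only its input. This difference changes the optimal exponent, as a variant of an example of Dasgupta [26] shows.

Take a Sobolev kernel on $[0,1]$ and let $k=2m+2$. Give equal mass to the points $1/k,\dots,k/k$. Label one point $i/k$ by $-1$ and all others by $1$. The function $2k^2(x-i/k)^2-1$ has zero hinge risk, and the constant $1$ has hinge risk $2/k$. Hence

$$D(\lambda)\le C\min\{\lambda k^4,\ 1/k+\lambda,\ 1\}\le2C\lambda^{1/5},$$

and these distributions belong to $\mathcal P(1/5,1)$ when $C_\beta$ is large enough.

Suppose the acceptance probabilities do not depend on the label of the candidate. Run the sampler with all labels equal to $1$. It accepts at most $m$ distinct inputs, so its output is unchanged for at least $m+2$ choices of $i$. That output is correct for at most one of them. Averaging over $i$ gives excess error at least $1/(4m+4)$.

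On the same class, $\Gamma\le5s/2$. Theorem 2 therefore gives a rate faster than $1/m$ whenever $s<2/5$, and its exponent tends to infinity as $s\to0$.

### B. Explanation of the Three Regimes

The parameter $r$ in (3) describes the hardest part of the problem. About $R^sr^{s/2}$ locations have uncertain labels, and a fraction of order $1/r$ of them differ from the majority. Testing one location costs about $(r\varepsilon)^{2\theta-2}$ accepted examples.

If $s\le4(1-\theta)$, the cost is dominated by relatively few, very noisy locations. Otherwise, it is dominated by the search for rare exceptions among many locations. The number of these locations is limited either by the total probability mass or by the norm needed to change the label of a single location. These are the last two cases of (4).

Random sampling also pays for examples outside the uncertain region. Markov sampling can reject those examples. When $\theta=0$, the uncertain region may carry all of the mass, and there is nothing to save.

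### C. Scope of the Results

The bounds are minimax statements. They do not exclude gains on particular distributions with $\theta=0$, such as those observed in [1]. The upper bound concerns Algorithm 1, and we do not claim it for the algorithms of [1] or [5].

Algorithm 1 uses the parameters of the distribution class, and its output combines several SVM classifiers. We have not optimized its logarithmic factors or evaluated it numerically. On $\mathcal P_1(\beta,\theta)$ it has an efficient version, but on the full class our construction uses exponentially many experts.

## V. Conclusion

We have determined the optimal learning rate of Markov sampling under the standard assumptions of SVM theory. For $N$ examined and $m$ accepted examples, it is $m^{-1/\Gamma}+N^{-1/\Gamma_0}$, up to logarithmic factors. The upper bound holds for every kernel of complexity exponent $s<2$, and the matching lower bound holds for every Sobolev kernel. Markov sampling thus improves the minimax exponent of random sampling exactly when the noise exponent is positive.

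Three questions remain open: whether the rate can be attained efficiently on all of $\mathcal P(\beta,\theta)$, whether it can be attained without knowing $\beta$ and $\theta$, and whether a single SVM trained on accepted examples can attain it.

## References

[1] J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, and B. Zhang, "The generalization ability of SVM classification based on Markov sampling," *IEEE Trans. Cybern.*, vol. 45, 2015.

[2] D. R. Chen, Q. Wu, Y. Ying, and D. X. Zhou, "Support vector machine soft margin classifiers: Error analysis," *J. Mach. Learn. Res.*, vol. 5, 2004.

[3] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Ann. Statist.*, vol. 35, 2007.

[4] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *J. Multivariate Anal.*, vol. 100, 2009.

[5] B. Zou, C. Xu, Y. Lu, Y. Y. Tang, J. Xu, and X. You, "$k$-times Markov sampling for SVMC," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

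[6] W. Fithian and T. Hastie, "Local case-control sampling: Efficient subsampling in imbalanced data sets," *Ann. Statist.*, vol. 42, 2014.

[7] H. Wang, R. Zhu, and P. Ma, "Optimal subsampling for large sample logistic regression," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[8] E. Vayness and M. Sangnier, "Subsampling for supervised learning in reproducing kernel Hilbert spaces," arXiv:2606.21260, 2026.

[9] M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips, "Optimal dimension-free sampling for regularized classification," arXiv:2605.23726, 2026.

[10] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, "Data selection for ERMs," in *Proc. COLT*, 2025.

[11] R. M. Castro and R. D. Nowak, "Minimax bounds for active learning," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[13] O. Dekel, C. Gentile, and K. Sridharan, "Selective sampling and active learning from single and multiple teachers," *J. Mach. Learn. Res.*, vol. 13, 2012.

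[14] M.-F. Balcan and S. Hanneke, "Robust interactive learning," in *Proc. COLT*, 2012.

[15] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Statist.*, vol. 32, 2004.

[16] M. S. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[17] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[18] N. Cesa-Bianchi, C. Gentile, and F. Orabona, "Robust bounds for classification via selective sampling," in *Proc. ICML*, 2009.

[19] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[20] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," in *Proc. NIPS*, 2014.

[21] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

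[22] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[23] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[24] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *Proc. NeurIPS*, 2019.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.

[26] S. Dasgupta, "Coarse sample complexity bounds for active learning," in *Proc. NIPS*, 2005.
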